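\documentclass[conference,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{id}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\title{The optimal block length for hierarchical blind deconvolution and demixing with an arbitrary antenna array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blind deconvolution and demixing, a receiver observes linear mixtures of convolutions between unknown filters and encoded messages. We study the case of $S$ active users with $s$-sparse filters and $\sigma$-sparse messages in $\R^n$, where no support is known. The existing guarantees for hierarchically sparse reconstruction assume that the mixing matrix $D$ is a restricted isometry, which requires at least as many antennas as active users. We remove this assumption. Let $\lambda$ be the largest squared operator norm of an $S$-column submatrix of $D$. For independent Gaussian encoders and \emph{every} $D$ with normalized columns, the hierarchical restricted isometry property sets in at a block length of order $\lambda s\sigma\log(en/\sigma)$, provided the message complexity exceeds an explicit logarithmic term. The sufficient and the necessary condition agree up to a universal constant. The same holds for any cone of messages, with its squared Gaussian width in place of $\sigma\log(en/\sigma)$. Antennas and time can thus be exchanged down to a single antenna. For one user, we determine the order of the threshold in all parameter regimes. When all users are active, a fixed linear combination of the antennas makes hierarchical hard thresholding order-optimal among all linear encoders and all decoders for dense messages. The proof reveals the encoders in stages and combines Gaussian transport with filtering.
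\end{abstract}

\section{Introduction}
In \emph{blind deconvolution and demixing}, we are given $M$ mixtures of circular convolutions,
\begin{align}
 y_j=\sum_{i\in[N]} d_{j,i}\,h_i*(Q_ib_i)\in\R^\mu,\qquad j\in[M]. \label{eq:mixing}
\end{align}
Here $[\mu]=\{0,\dots,\mu-1\}$, and time indices are read modulo $\mu$. The encoders $Q_i\in\R^{\mu,n}$ and the mixing matrix $D=(d_{j,i})$ are known. The filters $h_i\in\R^\mu$ and the messages $b_i\in\R^n$ are to be found, up to scaling. In a wireless uplink, $i$ labels the users, $j$ labels the antennas, and the column $d_i$ of $D$ is the response of the array to user $i$. We assume that at most $S$ users are active, that each filter is $s$-sparse, and that each message is $\sigma$-sparse.

The receiver has two resources, antennas and time. It has little control over $D$, since users in nearby directions have nearly parallel columns. We therefore ask how large the block length $\mu$ has to be for a given, arbitrary $D$.
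\smallskip

{\bf Hierarchical sparsity.} The observation is linear in the lifted signal $w=(w_i(x))_{i\in[N],x\in[\mu]}$, where $w_i(x)=h_i(x)b_i$. This signal is \emph{$(S,s,\sigma)$-sparse}: at most $S$ of the $w_i$ are nonzero, each has at most $s$ nonzero rows $w_i(x)$, and each row is $\sigma$-sparse. The \emph{HiRIP constant} $\delta_{(S,s,\sigma)}$ of a linear map $\mathcal A$ is the supremum of $|\norm{\mathcal Aw}^2-1|$ over such signals of unit norm.

The projection onto these signals is cheap to compute, and leads to the hierarchical hard thresholding pursuit (HiHTP). We use the following consequence of Ref.~\cite{hiHTP}. If $\delta_{(3S,3s,3\sigma)}\le 1/4$, the iterates of HiHTP on the data $\mathcal Aw+e$ obey
\begin{align}
 \norm{w^{(t)}-w}\le \theta^t\norm{w}+C\norm{e} \label{eq:hihtp}
\end{align}
for every $(S,s,\sigma)$-sparse $w$, with universal $\theta<1$ and $C$.
\smallskip

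{\bf Previous work.} Flinth, Roth, Gro\ss, Eisert and Wunder \cite{source} obtained the HiRIP for one user when $\mu\gtrsim s^2(\log\mu+\sigma\log n)$. Flinth, Roth and Wunder \cite{journal} improved this to
\begin{align}
 \mu\gtrsim s\log^2(s)\log(\mu)\log(\mu n)+s\sigma\log(n). \label{eq:old}
\end{align}
Both works pass to several users by a product theorem \cite{product} that requires $D$ to be a restricted isometry of order $S$. This leads to $M\gtrsim S\log N$ antennas. Ref.~\cite{product} also discusses how incoherence between the users' operators can help. Two questions are raised in Ref.~\cite[Remarks 1 and 5]{journal}: whether the additional logarithms in \eqref{eq:old} are needed, and whether independent encoders assist demixing. We answer both for the HiRIP.

Another line of work obtains block lengths that are additive in the filter and message dimensions. It does so for spectrally flat filters, and assumes either known supports \cite{ling,jung} or peaked signals \cite{lee}. Our guarantees are uniform over all sparse filters. In this setting the product of the dimensions cannot be avoided, see Thm.~\ref{th:optimal}.

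The usual tool for random convolutions is the chaos bound of Ref.~\cite{KMR}. We take a different route. Our Lemma~\ref{lem:schedule} is a vector-valued version of covering by online learning \cite{zhang}. Its closest relatives are the multiscale descent arguments of Burstein, Iosevich and Krause \cite{BIK1,BIK2}, who proved that order $r\log(2en/r)\log(2r)$ random Fourier rows give a restricted isometry of order $r$. A related factor $\log\mu\log\log\mu$ appears in Talagrand's work on sets of characters \cite{tal98}. We also draw on Marton's sequential couplings \cite{marton}, on the control of selection bias by mutual information \cite{russo}, and on the Gaussian-channel view of stochastic localization \cite{eldan,EM}.
\smallskip

{\bf Outline.} Sec.~\ref{sec:main} states the sufficient and the necessary condition. Sec.~\ref{sec:multi} derives the consequences for multi-antenna systems. Sec.~\ref{sec:proofs} contains the proofs of the main results.

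\section{Main Result}\label{sec:main}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. In a hypothesis, $\gtrsim$ asks for a sufficiently large one. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, and assume $\mu\ge2$, $1\le s\le\mu$ and $1\le S\le N$.

The columns of $D$ are normalized to unit length, which only rescales the $w_i$. Put
\[
 \lambda=\lambda_S(D)=\max_{|I|\le S}\norm{D_I}_{2\to2}^2\in[1,S],
\]
where $D_I$ consists of the columns indexed by $I$.
\smallskip

{\bf Random model for the $Q_i$.} As in Ref.~\cite{source}, we take $Q_i=U_iA$ with a fixed $A\in\R^{m,n}$. The matrices $U_i\in\R^{\mu,m}$ are independent and have independent $\mathcal N(0,\mu^{-1})$ entries. With $R_x$ the cyclic shift by $x$, the lifted operator acting on the codewords is
\[
 \calM w=\sum_{i\in[N]}d_i\otimes\sum_{x\in[\mu]}R_xU_iw_i(x),\qquad w_i(x)\in\R^m.
\]
The codewords may range over any closed set $\calB\subset\R^m$ with $\R\calB=\calB\neq\{0\}$. Define
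\[
 \norm{v}_\calB=\sup_{b\in\calB,\,\norm b=1}\ip{v,b},\qquad \omega=\E\norm{g}_\calB,
\]
where $g$ is standard Gaussian. For $\sigma$-sparse vectors in $\R^n$, this Gaussian width satisfies $\omega^2\asymp\sigma\log(en/\sigma)$. For $\calB=\R^m$, it satisfies $\omega^2\asymp m$.

Let $\calT$ be the set of all $w$ with $\norm w\le1$ that have at most $S$ nonzero $w_i$, each with at most $s$ nonzero rows, all of which lie in $\calB$. Set
\begin{align*}
 \delta(\calM)&=\sup_{w\in\calT}\big|\norm{\calM w}^2-\norm w^2\big|,\\
 \Lambda&=\log N+\log(\mu)\log(e\mu/s).
\end{align*}

\begin{theo}\label{th:main}
Let $D$ and $\calB$ be as above and $\delta_0,\epsilon\in(0,1)$. If
\begin{align}
 \mu\gtrsim \delta_0^{-4}\,\lambda s\,(\omega^2+\Lambda)+\delta_0^{-2}s\log(\epsilon^{-1}), \label{eq:suff}
\end{align}
then $\delta(\calM)\le\delta_0$ with probability at least $1-\epsilon$.
\end{theo}

\begin{theo}\label{th:lower}
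If $\delta(\calM)<1$ with probability at least $1/2$, then $\mu\gtrsim s(\lambda\omega^2+\Lambda)$.
\end{theo}

\begin{cor}\label{cor:hihtp}
Let $A$ have RIP constant $\delta_{3\sigma}(A)\le1/10$, for instance $A=\id$. Suppose that
\[
 \mu\gtrsim\lambda s\,(\sigma\log(en/\sigma)+\Lambda)+s\log(\epsilon^{-1}).
\]
With probability at least $1-\epsilon$, HiHTP applied to \eqref{eq:mixing} satisfies \eqref{eq:hihtp} for all $(S,s,\sigma)$-sparse signals and all noise vectors.
\end{cor}
\begin{proof}
Triple the sparsity levels, capping them at the respective dimensions. Let $\calB$ be the image under $A$ of the $3\sigma$-sparse vectors. It is a union of at most $(en/\sigma)^{3\sigma}$ subspaces of dimension at most $3\sigma$, so $\omega^2\lesssim\sigma\log(en/\sigma)$. Also $\lambda_{3S}\le3\lambda_S$. Thm.~\ref{th:main} with $\delta_0=1/10$ gives $\delta_{(3S,3s,3\sigma)}\le1.1^2-1<1/4$.
\end{proof}

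{\bf Discussion.} Fix $\delta_0$ and $\epsilon$. If $\omega^2\ge\Lambda$, the two theorems place the HiRIP threshold at
\[
 \mu\asymp\lambda_S(D)\cdot s\cdot\omega^2
\]
for every array and every message model. The array, the channel and the messages each contribute one factor, and no further logarithm appears.

The theorems also match for all $\omega$ when $\lambda$ is bounded. For one user, $A=\id$ and large $\mu$, the threshold is
\[
 \mu\asymp s\sigma\log(en/\sigma)+s\log(\mu)\log\log(\mu).
\]
Most of the logarithms in \eqref{eq:old} can hence be removed, but not all. The scaling $s\log(\mu n)+s\sigma\log n$, which predicts the success of HiHTP in the experiments of Ref.~\cite{journal}, is not sufficient for the HiRIP when $n$ is bounded.

Two points remain open. The bounds do not match when $\lambda$ is large and $\omega^2\ll\Lambda$, and we do not expect the power $\delta_0^{-4}$ to be optimal.
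\smallskip

{\bf Proof sketch.} We treat the worst signal as a random variable that depends on the encoders. A short message sorts its Fourier coefficients by size. We reveal the encoders in this order, one group of frequencies at a time. Between two groups, we also reveal a noisy copy of the output accumulated so far.

As long as little information has been released, the next group is close to a fresh Gaussian. Its contribution to the output is then almost orthogonal to everything known. The main step is to show that the noisy copies determine the accumulated output well and yet release little information. For this, we express the information as a Gaussian average and estimate all groups together. Estimating them separately would lose a logarithmic factor.

\section{Multiuser case}\label{sec:multi}
{\bf Exchanging antennas for time.} Suppose that $\sigma\log(en/\sigma)\ge\Lambda$. With one antenna we have $\lambda=S$, and Cor.~\ref{cor:hihtp} asks for $\mu\gtrsim Ss\sigma\log(en/\sigma)$.

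If $D$ has independent entries $\pm M^{-1/2}$, then $\lambda\lesssim1+S\log(eN/S)/M$ with high probability \cite{vershynin}. For every $1\le M\le S\log(eN/S)$, it is then enough that
\[
 M\mu\gtrsim S\log(eN/S)\cdot s\sigma\log(en/\sigma).
\]
The guarantees of Refs.~\cite{source,journal} correspond to the upper end of this range.

For a uniform linear array, take $d_i=M^{-1/2}(e^{2\pi\mathrm ij\phi_i})_{j\in[M]}$, viewed in $\R^{2M}$. If the $\phi_i$ are $\gamma$-separated modulo one, the large sieve inequality \cite{montgomery} gives $\lambda\le1+(M\gamma)^{-1}$. Users below the resolution $1/M$ of the array can thus be separated by a proportionally longer block.
\smallskip

{\bf Theoretical guarantee.} The receiver may also combine its antennas linearly before decoding. When all users are active, the best choice is governed by
\[
 \varrho(D)=\max_{\emptyset\ne I\subset[N]}\frac{|I|}{\rank D_I}.
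\]
For columns in general position, $\varrho(D)=\max(1,N/M)$.

\begin{theo}\label{th:optimal}
Let $S=N$.

(i) There is an invertible matrix $E$, depending only on $D$, such that Cor.~\ref{cor:hihtp} holds for the data $(E\otimes\id)y$ and the rescaled signal $(\norm{Ed_i}w_i)_i$, with $\lambda$ replaced by $\varrho(D)$.

(ii) Suppose that $s$ divides $\mu$ and $\mu<\varrho(D)s\sigma$. For every choice of the $Q_i$, there are $s$-sparse filters and $\sigma$-sparse messages with $w\ne0$ and $y=0$.
\end{theo}
\begin{proof}
(i) We use the radial isotropic position of Barthe and Forster \cite{barthe,forster}. Restricting to the column span, assume that $D$ has rank $M$. By Edmonds' theorem \cite{edmonds}, any $c\ge0$ with $\sum_{i\in I}c_i\le\rank D_I$ for all $I$ is a convex combination of indicators of independent column sets. Apply this to $c_i=1/\varrho$ and extend each set to a basis. We get a convex combination $c'$ of indicators of bases with $c_i'\ge1/\varrho$.

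For $t\in\R^N$, let $K(t)=\sum_ie^{t_i}d_id_i^T$. For each basis $I$, the Cauchy--Binet formula gives $\log\det K(t)\ge\sum_{i\in I}t_i+\log(\det D_I)^2$. Hence $\log\det K(t)-\ip{c',t}$ is bounded below, and its gradient is arbitrarily small at suitable points. With $E=K(t)^{-1/2}$, the gradient has entries $e^{t_i}\norm{Ed_i}^2-c_i'$. We may thus assume $e^{t_i}\norm{Ed_i}^2\ge1/(2\varrho)$ for all $i$. The new columns $\tilde d_i=Ed_i/\norm{Ed_i}$ then satisfy
\[
 \sum_i\tilde d_i\tilde d_i^T\preceq2\varrho\,EK(t)E=2\varrho\id,
\]
so that $\lambda_N(\tilde D)\le2\varrho$.

(ii) Let $I$ attain $\varrho(D)$. Give each user in $I$ the indicator of the multiples of $\mu/s$ as a filter, and fix a message support of size $\sigma$. All convolutions have period $\mu/s$. The linear map from the messages to $y$ therefore has rank at most $\rank(D_I)\mu/s<|I|\sigma$, and a nontrivial kernel.
\end{proof}

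For dense messages of length $\sigma=n\ge\Lambda$, both parts give the block length $\mu\asymp\varrho(D)sn$. Here, Gaussian encoders and HiHTP are optimal up to a constant for every array. This is a statement about noiseless recovery, as noise is amplified according to the conditioning of $E$.

\section{Proofs}\label{sec:proofs}
Write $U_i=\mu^{-1/2}\Gamma_i$, so that $\Gamma=(\Gamma_i)_i$ is standard Gaussian. For an array $H$ of the same format, define
\[
 (H\star w)_i=\mu^{-1/2}\sum_xR_xH_iw_i(x).
\]
Abbreviating $D\otimes\id$ by $D$, we have $\calM w=D(\Gamma\star w)$ and $\E\norm{\calM w}^2=\norm w^2$. Moreover,
\begin{align}
 \ip{v,H\star w}=\mu^{-1/2}\sum_{i,x}\ip{H_i^TR_{-x}v_i,w_i(x)}. \label{eq:adjoint}
\end{align}

A hat denotes the unitary Fourier transform in the time index. Call $\Omega\subset[N]\times[\mu]$ \emph{symmetric} if it is invariant under $(i,k)\mapsto(i,-k)$. Let $P_\Omega$ be the real orthogonal projection that keeps frequency $k$ of user $i$ for $(i,k)\in\Omega$. It commutes with shifts. The convolution theorem and Cauchy--Schwarz give $P_\Omega(H\star w)=(P_\Omega H)\star w$ and
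\begin{align}
 \norm{(P_\Omega H)\star w}\le\norm{P_\Omega H}\max_{(i,k)\in\Omega}\norm{\hat w_i(k)}. \label{eq:freq}
\end{align}
For $w\in\calT$, we have $\norm{\hat w_i(k)}\le\sqrt{s/\mu}\,\norm{w_i}$.
\smallskip

{\bf Tools.} We use four standard facts.

\emph{(F1) Smoothness} \cite{pinelis}. For $q\ge2$ and $u:[\mu]\to\R^r$, let $\norm u_q=(\sum_x\norm{u(x)}^q)^{1/q}$ and $\Psi(u)=\frac12\norm u_q^2$. Then
\[
 \Psi(u+v)\le\Psi(u)+\ip{\nabla\Psi(u),v}+(q-1)\Psi(v).
\]
The vector-valued case follows from the scalar one, since $\R^r$ embeds isometrically in $L^q$. For martingale differences $u_t$, it follows that $\E\norm{\sum_tu_t}_q^2\le(q-1)\sum_t\E\norm{u_t}_q^2$.

\emph{(F2) Chevet's inequality} \cite{vershynin}. For independent standard Gaussians $\xi_1,\dots,\xi_T\in\R^m$, the variable $\sup_{\norm c\le1}\norm{\sum_tc_t\xi_t}_\calB$ has mean $\lesssim\omega+\sqrt T$. It is $1$-Lipschitz, and hence exceeds its mean by $r$ with probability at most $e^{-r^2/2}$.

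\emph{(F3) Transport} \cite{tal96}. A law with relative entropy $\kappa$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2\kappa$.

\emph{(F4) Filtering} \cite{duncan,FKK}. Let $y$ be square-integrable, $\calG$ a $\sigma$-field, and $\beta$ a Brownian motion independent of $(y,\calG)$. Observe the path $O(r)=ry+\beta(r)$, $0\le r\le\rho$, and let $\bar y(r)=\E[y\,|\,\calG,O|_{[0,r]}]$. The normalized innovation $\zeta=\rho^{-1/2}(O(\rho)-\int_0^\rho\bar y(r)\,dr)$ is standard Gaussian and independent of $\calG$. The mutual information $I=I(y;O\,|\,\calG)$ satisfies $2I=\int_0^\rho\E\norm{y-\bar y(r)}^2dr$. The integrand is nonincreasing and equals $\E\ip{y-\bar y(r),y}$. Therefore
\begin{align}
 \rho\,\E\norm{y-\bar y(\rho)}^2\le2I=\sqrt\rho\,\E\ip{\zeta,y}. \label{eq:filter}
\end{align}

{\bf Step 1: Sorting the frequencies.} Let $L=1+\lceil\log_4(Ss)\rceil$ and $\varepsilon_\ell=2^{-\ell}\sqrt{s/\mu}$.

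\begin{lem}\label{lem:schedule}
To each $w\in\calT$ one can assign words $c_1,\dots,c_L$ of fixed binary prefix codes, and disjoint symmetric sets $\Omega_1,\dots,\Omega_L$, with the following properties.

(a) $\Omega_\ell$ is determined by $c_1,\dots,c_\ell$, and the union of the $\Omega_\ell$ is $\{i:w_i\ne0\}\times[\mu]$.

(b) $\norm{\hat w_i(k)}\le10\varepsilon_\ell$ for $(i,k)\in\Omega_\ell$.

(c) $\sum_\ell\varepsilon_\ell^2|\Omega_\ell|\le5$.

(d) $\sum_\ell\varepsilon_\ell^2\,\mathrm{length}(c_\ell)\lesssim s\Lambda/\mu$.
\end{lem}
\begin{proof}
Apply the Johnson--Lindenstrauss lemma to the real and imaginary parts of the $\hat w_i(k)$, for each user separately. This gives $f_i:[\mu]\to\R^r$, with $r\lesssim\log\mu$ and at most $s$ nonzero rows, such that
\[
 \norm{\hat w_i(k)}\le\norm{\hat f_i(k)}\le2\norm{\hat w_i(k)}\quad\text{for all }k.
\]
Fix a $\frac12$-net of the unit sphere of $\mathbb C^r$ with at most $5^{2r}$ points. An \emph{atom} is a function $a(x)=\mu^{-1/2}\mathrm{Re}(ve^{2\pi\mathrm ikx/\mu})$ with $k\in[\mu]$ and $v$ in the net. An atom is specified by $O(\log\mu)$ bits, and every real $f$ obeys $\max_k\norm{\hat f(k)}\le2\max_a\ip{f,a}$.

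Let $q=2+\log(\mu/s)$, with conjugate exponent $q'$, and let $\alpha=\mu^{1/q-1/2}$. Then $\norm a_q\le\alpha$, and H\"older's inequality gives
\[
 \alpha^2\norm{f_i}_{q'}^2\le(s/\mu)^{1-2/q}\norm{f_i}^2\lesssim(s/\mu)\norm{w_i}^2.
\]

For each user, start at $u=0$ and go through the levels $\ell=1,\dots,L-1$. While some atom has $\ip{f_i-\nabla\Psi(u),a}\ge\varepsilon_\ell$, add $\varepsilon_\ell a/(q\alpha^2)$ to $u$. By (F1), each such step lowers the nonnegative quantity
\[
 \tfrac12\norm{f_i}_{q'}^2+\Psi(u)-\ip{u,f_i}
\]
by at least $\varepsilon_\ell^2/(2q\alpha^2)$. The numbers $n_{i\ell}$ of steps thus satisfy
\begin{align}
 \sum_\ell\varepsilon_\ell^2n_{i\ell}\le q\alpha^2\norm{f_i}_{q'}^2\lesssim q(s/\mu)\norm{w_i}^2. \label{eq:steps}
\end{align}
Let $f_{i\ell}=\nabla\Psi(u)$ at the end of level $\ell$. It satisfies $\norm{\hat f_i(k)-\hat f_{i\ell}(k)}\le2\varepsilon_\ell$ for all $k$.

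For $\ell<L$, the word $c_\ell$ lists the users with $n_{i\ell}>0$, each followed by its atoms. The set $\Omega_\ell$ consists of the pairs not yet assigned that have $\norm{\hat f_{i\ell}(k)}\ge3\varepsilon_\ell$. The word $c_L$ lists the active users, and $\Omega_L$ contains their remaining pairs. This proves (a).

A pair that is unassigned after level $\ell-1\ge1$ has $\norm{\hat f_i(k)}\le5\varepsilon_{\ell-1}$, and all pairs have $\norm{\hat w_i(k)}\le2\varepsilon_1$. This proves (b). On $\Omega_\ell$ with $\ell<L$, we have $\norm{\hat f_i(k)}\ge\varepsilon_\ell$. Parseval's identity and $\varepsilon_L^2S\mu\le1$ give (c).

For (d), the atoms contribute $\lesssim q(s/\mu)\log\mu$ by \eqref{eq:steps}. The first step of user $i$ is made at $u=0$. Hence $n_{i\ell}>0$ implies $\varepsilon_\ell\le2\sqrt{s/\mu}\,\norm{w_i}$. Summing a geometric series, the user names contribute $\lesssim(s/\mu)\log(2N)$. So do $c_L$ and the end markers of the words.
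\end{proof}

{\bf Step 2: Decoupling.} Put
\[
 \tau^2=\lambda s(\omega^2+\Lambda)/\mu,
\]
and assume $\tau\le1$. Our aim is to show $\E\delta(\calM)\lesssim\sqrt\tau$. By monotone convergence, we may replace $\calT$ by a finite subset containing $0$. Let $\calM'$ be an independent copy of $\calM$ and
\[
 \chi=\E\max_w\ip{\calM w,\calM'w}.
\]
The operators $(\calM\pm\calM')/\sqrt2$ are again independent copies of $\calM$. Jensen's inequality and symmetry therefore give
\begin{align}
 \E\delta(\calM)\le\E\max_w\big|\norm{\calM w}^2-\norm{\calM'w}^2\big|\le4\chi. \label{eq:decouple}
\end{align}

Let $W$ be a measurable maximizer in the definition of $\chi$, and apply Lemma~\ref{lem:schedule} to it. We regard the two copies as one system with $2N$ users. Until $\chi$ is bounded, $\Gamma$ denotes both Gaussian arrays, $D$ stands for $D\oplus D$, and $W$ is used in both copies. The output is
\[
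 y=D(\Gamma\star W)=(\calM W,\calM'W).
\]
With $F$ the map that swaps the two components, we have
\begin{align}
 \E\ip{Fy,y}=2\chi,\qquad\E\norm y^2\le2+8\chi. \label{eq:self}
\end{align}

There will be $T=2L\lesssim\Lambda$ stages. Stage $2\ell-1$ treats $\Omega_\ell$ in the first copy, and stage $2\ell$ treats it in the second. Let $P_t$ be the projection belonging to stage $t$, and set
\[
 \eta_t=2^{-t/2}\sqrt{s/\mu},\quad Z_t=(P_t\Gamma)\star W,\quad y_{<t}=\sum_{j<t}DZ_j.
\]
The $P_t$ have orthogonal ranges, and $y=\sum_tDZ_t$. By (a), these ranges involve at most $S$ users in each copy. Hence
\begin{align}
 \Big\Vert D\sum_tv_t\Big\Vert^2\le\lambda\sum_t\norm{v_t}^2\quad\text{for }v_t\in\ran P_t. \label{eq:lambda}
\end{align}

{\bf Step 3: Revealing the encoders.} At stage $t$, we reveal the following, in this order.

(i) If $t=2\ell-1$, the word $c_\ell$.

(ii) The path $O_t(r)=ry_{<t}+\beta_t(r)$ for $0\le r\le\rho_t=(\lambda\eta_t^2)^{-1}$, where $\beta_t$ is a fresh Brownian motion.

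(iii) The block $P_t\Gamma$ and an array $G_t$, defined next.

Let $\calF_t$ be generated by everything revealed up to and including (ii). Then $P_t$ is $\calF_t$-measurable. Let $\kappa_t$ be the expected relative entropy of the conditional law of $P_t\Gamma$ given $\calF_t$, with respect to the standard Gaussian on $\ran P_t$. By (F3), we can generate $G_t$ from $\calF_t$, $P_t\Gamma$ and fresh randomness so that, given $\calF_t$, it is standard Gaussian on $\ran P_t$, and
\[
 H_t=P_t\Gamma-G_t\quad\text{obeys}\quad\E\norm{H_t}^2\le2\kappa_t.
\]

Apply (F4) to (ii), with $\calG$ generated by everything revealed before it. Let $I_t$ and $\zeta_t$ be the information and the innovation. Thus $\zeta_t$ is $\calF_t$-measurable and independent of all earlier stages. Define
\[
 \calI=2\lambda\sum_t\eta_t^2I_t,\qquad\Delta^2=\lambda\sum_t\eta_t^2\,\E\norm{H_t}^2.
\]
The $y_{<t}$ are square-integrable, so $\calI$ is finite. By \eqref{eq:filter},
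\begin{align}
 &\sum_t\E\norm{y_{<t}-\E[y_{<t}|\calF_t]}^2\le\calI, \label{eq:error}\\
 &\calI=\sqrt\lambda\sum_t\eta_t\,\E\ip{\zeta_t,y_{<t}}. \label{eq:innov}
\end{align}

\begin{lem}\label{lem:transport}
$\Delta^2\lesssim\tau^2+\calI$.
\end{lem}
\begin{proof}
We track the expected relative entropy of the conditional law of the unrevealed part of $\Gamma$, with respect to the standard Gaussian on that part. It starts at zero.

By the chain rule, revealing a variable in (i) or (ii) raises it by the conditional mutual information between that variable and the unrevealed part. In (i), this is at most the entropy of $c_\ell$, and so at most $\E\,\mathrm{length}(c_\ell)$. In (ii), it is at most $I_t$ by data processing. Revealing $P_t\Gamma$ lowers the quantity by $\kappa_t$, again by the chain rule. Revealing $G_t$ afterwards does not change it. The quantity is never negative, so
\[
 \kappa_t\le\sum_{2\ell-1\le t}\E\,\mathrm{length}(c_\ell)+\sum_{j\le t}I_j.
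\]
Multiply by $2\lambda\eta_t^2$ and sum over $t$. The claim follows from $\sum_{t\ge j}\eta_t^2\le2\eta_j^2$ and Lemma~\ref{lem:schedule}(d).
\end{proof}

{\bf Step 4: A linear estimate.} The next lemma is the only place in this argument where $\calB$ is used. It allows $W$ to depend on everything else.

\begin{lem}\label{lem:rows}
Let $t$ run through a fixed set of stages, and let $(\calG_t)$ be increasing $\sigma$-fields. Suppose that $P_t$ and the vector $v_t\in\ran P_t$ are $\calG_t$-measurable. Suppose also that $G_t$ is standard Gaussian on $\ran P_t$ given $\calG_t$, and is measurable with respect to the later $\sigma$-fields. Then
\[
 \sqrt\lambda\sum_t\E\ip{v_t,G_t\star W}\lesssim\tau\Big(\sum_t\E\norm{v_t}^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Fix a user $i$ and a delay $x$. Since shifts commute with $P_t$, we can write
\[
 G_{t,i}^TR_{-x}v_{t,i}=\norm{v_{t,i}}\,\xi_{t,i,x},
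\]
where $\xi_{t,i,x}$ is standard Gaussian in $\R^m$ given $\calG_t$. If $v_{t,i}=0$, we use a fresh Gaussian. For fixed $(i,x)$, these vectors are thus independent over $t$. Let
\[
 \Xi=\max_{i,x}\sup_{\norm c\le1}\Big\Vert\sum_tc_t\xi_{t,i,x}\Big\Vert_\calB.
\]
By (F2) and a union bound,
\[
 \E\Xi^2\lesssim\omega^2+T+\log(2N\mu)\lesssim\omega^2+\Lambda.
\]
Using \eqref{eq:adjoint} and $W_i(x)\in\calB$, we obtain pointwise
\begin{align*}
 \sum_t\ip{v_t,G_t\star W}&\le\frac{\Xi}{\sqrt\mu}\sum_i\Big(\sum_t\norm{v_{t,i}}^2\Big)^{\frac12}\sum_x\norm{W_i(x)}\\
 &\le\Xi\sqrt{2s/\mu}\,\Big(\sum_t\norm{v_t}^2\Big)^{\frac12}.
\end{align*}
Take expectations and apply Cauchy--Schwarz.
\end{proof}

{\bf Step 5: The observations carry little information.}

\begin{lem}\label{lem:info}
$\calI\lesssim\tau$ and $\Delta^2\lesssim\tau$.
\end{lem}
\begin{proof}
Insert $P_j\Gamma=G_j+H_j$ in \eqref{eq:innov}. This splits $\calI$ into two terms, $\calI_G$ and $\calI_H$.

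With $v_j^{(u)}=\eta_{j+u}P_jD^T\zeta_{j+u}$, the first term is
\[
 \calI_G=\sqrt\lambda\sum_{u\ge1}\sum_{j\le T-u}\E\ip{v_j^{(u)},G_j\star W}.
\]
Fix $u$, and let $j$ run through one residue class modulo $u$. Let $\calG_j$ be generated by $\calF_j$ and $\zeta_{j+u}$. Since $\zeta_{j+u}$ is independent of $(\calF_j,G_j)$, the array $G_j$ is still standard Gaussian on $\ran P_j$ given $\calG_j$. Both $\calG_j$ and $G_j$ are determined by $\calF_{j+u}$, which is contained in the next $\sigma$-field of the class. So Lemma~\ref{lem:rows} applies.

The columns of $D$ have unit length, so each $(D^T\zeta_t)_i$ is standard Gaussian in $\R^\mu$. As $\zeta_{j+u}$ is independent of $P_j$, Lemma~\ref{lem:schedule}(c) gives
\[
 \sum_j\E\norm{v_j^{(u)}}^2\le2^{-u}\sum_j\eta_j^2\,\E|\Omega_{\lceil j/2\rceil}|\lesssim2^{-u}.
\]
There are $u$ residue classes. Hence $\calI_G\lesssim\tau\sum_uu2^{-u/2}\lesssim\tau$.

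For the second term, let $H_{<t}=\sum_{j<t}H_j$ and
\[
 X_i(x)=\sum_t\eta_tH_{<t,i}^TR_{-x}(D^T\zeta_t)_i.
\]
By \eqref{eq:adjoint}, H\"older's inequality and $\norm{W_i}_{4/3}\le s^{1/4}\norm{W_i}$,
\[
 \calI_H\le\sqrt{2\lambda/\mu}\;s^{1/4}\Big(\sum_i\E\norm{X_i}_4^2\Big)^{1/2}.
\]
The summands of $X_i$ are martingale differences. Given the earlier stages, the $t$-th summand is at each $x$ a centered Gaussian vector with second moment $\eta_t^2\norm{H_{<t,i}}^2$. Its fourth moment is at most three times the square of this. The squared $\norm\cdot_4$-norm of the summand therefore has conditional mean at most $\sqrt{3\mu}\,\eta_t^2\norm{H_{<t,i}}^2$. The $H_j$ are orthogonal, so (F1) yields
\[
 \sum_i\E\norm{X_i}_4^2\lesssim\sqrt\mu\sum_t\eta_t^2\sum_{j<t}\E\norm{H_j}^2\le\sqrt\mu\,\Delta^2/\lambda.
\]
Thus $\calI_H\lesssim(s/\mu)^{1/4}\Delta\lesssim\sqrt\tau\Delta$, because $s/\mu\lesssim\tau^2$.

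Together with Lemma~\ref{lem:transport}, we get
\[
 \calI\lesssim\tau+\sqrt\tau\sqrt{\tau^2+\calI}.
\]
Since $\calI$ is finite and $\tau\le1$, this implies $\calI\lesssim\tau$. Lemma~\ref{lem:transport} then gives $\Delta^2\lesssim\tau$.
\end{proof}

{\bf Step 6: Proof of Thm.~\ref{th:main}.} Consider the predictable parts $p_t=\E[Z_t|\calF_t]\in\ran P_t$, and set $\nu^2=\lambda\sum_t\E\norm{p_t}^2$. Then
\[
 \nu^2=\lambda\sum_t\E\ip{p_t,G_t\star W+H_t\star W}\lesssim\nu\tau+\nu\Delta.
\]
The first term is bounded by Lemma~\ref{lem:rows} with $\calG_t=\calF_t$. The second is bounded by \eqref{eq:freq} and Lemma~\ref{lem:schedule}(b). By Lemma~\ref{lem:info}, $\nu\lesssim\sqrt\tau$.

Let $Y_t=D(Z_t-p_t)$, $Y_{<t}=\sum_{j<t}Y_j$ and $Y=\sum_tY_t$. By \eqref{eq:lambda},
\begin{align}
 \E\norm{y-Y}^2\le\nu^2\lesssim\tau. \label{eq:drift}
\end{align}
We have $\E[Y_t|\calF_t]=0$, and $y_{<t}-Y_{<t}$ is $\calF_t$-measurable. For $J\in\{\id,F\}$, it follows that
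\[
 \E\ip{JY_{<t},Y_t}=\E\ip{J(y_{<t}-\E[y_{<t}|\calF_t]),Y_t}.
\]
Let $V^2=\sum_t\E\norm{Y_t}^2$. Cauchy--Schwarz and \eqref{eq:error} now give
\[
 \Big|\E\ip{JY,Y}-\sum_t\E\ip{JY_t,Y_t}\Big|\le2\sqrt\calI\,V.
\]
The choice $J=\id$, with \eqref{eq:self} and \eqref{eq:drift}, shows that
\[
 V\le(\E\norm Y^2)^{1/2}+2\sqrt\calI\lesssim1+\sqrt\chi.
\]
Each $Y_t$ lies in only one of the two copies, so $\ip{FY_t,Y_t}=0$. The choice $J=F$ thus gives $|\E\ip{FY,Y}|\lesssim\sqrt\tau(1+\sqrt\chi)$. Using \eqref{eq:self} and \eqref{eq:drift} once more,
\[
 2\chi=\E\ip{FY,Y}+\E\ip{F(y+Y),y-Y}\lesssim\sqrt\tau(1+\sqrt\chi).
\]
Hence $\chi\lesssim\sqrt\tau$, and $\E\delta(\calM)\lesssim\sqrt\tau$ by \eqref{eq:decouple}.

We return to the original system and the full set $\calT$. For $w\in\calT$, inequality \eqref{eq:freq} gives
\[
 \norm{D(H\star w)}\le\sum_i\sqrt{s/\mu}\,\norm{w_i}\norm{H_i}\le\sqrt{s/\mu}\,\norm H.
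\]
Let $\delta'$ be the supremum of $|\norm{\calM w}-1|$ over the unit vectors in $\calT$. It is a $\sqrt{s/\mu}$-Lipschitz function of $\Gamma$, and $\delta'\le\delta(\calM)\le2\delta'+\delta'^2$. By Gaussian concentration, with probability at least $1-\epsilon$,
\[
 \delta'\le C\sqrt\tau+\sqrt{2(s/\mu)\log(\epsilon^{-1})}.
\]
Under \eqref{eq:suff}, we have $\tau\le1$ and the right-hand side is at most $\delta_0/3$. This proves the theorem. \hfill$\square$
\smallskip

{\bf Proof of Thm.~\ref{th:lower}.} The variable $X=\sup_{w\in\calT}\norm{\calM w}$ is $1$-Lipschitz in $\Gamma$, and is at most $\sqrt2$ with probability at least $1/2$. Gaussian concentration gives $\E X^2\lesssim1$. We bound $\E X^2$ from below in three ways.

Choose $|I|\le S$ and a unit vector $u$ with $\sum_{i\in I}\ip{u,d_i}^2=\lambda$. Maximize $\ip{u\otimes e_0,\calM w}$ over the $w\in\calT$ supported on $I\times[s]$. By \eqref{eq:adjoint},
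\[
 \E X^2\ge\frac1\mu\sum_{i\in I}\ip{u,d_i}^2\sum_{x\in[s]}\E\norm{\Gamma_i^Te_{-x}}_\calB^2\ge\frac{\lambda s\omega^2}\mu.
\]

Next, fix a unit vector $b\in\calB$. The vectors $g_i=\Gamma_ib$ are independent standard Gaussians. For each user and each $s$-sparse unit vector $h$,
\begin{align}
 X^2\ge\sum_k|\hat g_i(k)|^2|\hat h(k)|^2. \label{eq:scalar}
\end{align}
If $h$ is a normalized indicator of $s$ delays, then $|\hat h(0)|^2=s/\mu$. Maximizing over $i$ gives $\E X^2\gtrsim(s/\mu)\log N$.

It remains to show $\mu\gtrsim s\log(\mu)\log(e\mu/s)$. This is trivial for bounded $\mu$, so let $\mu$ be large. We may assume $s\le\mu/6$, since reducing $s$ to $\lfloor\mu/6\rfloor$ changes the claim by a constant factor only. Let $r=\lfloor\log_6(\mu/s)\rfloor$, and fix a user $i$.

The $|\hat g_i(k)|^2$ with $0<k<\mu/2$ are independent standard exponentials. Divide them into $r$ groups of size at least $\sqrt\mu$, and let $k_j$ be the maximizer in group $j$. Then $\E|\hat g_i(k_j)|^2\ge\frac12\log\mu$.

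Divide the unit circle into six equal arcs. By the pigeonhole principle, there are at least $6^{-r}\mu\ge s$ delays $x$ on which, for each $j$, the number $e^{-2\pi\mathrm ik_jx/\mu}$ stays in a single arc. The normalized indicator $h$ of $s$ of these delays has $|\hat h(k_j)|^2\ge\frac34s/\mu$ for all $j$. Now \eqref{eq:scalar} gives $\E X^2\gtrsim(s/\mu)\,r\log\mu$, and $r\asymp\log(e\mu/s)$. \hfill$\square$

\section*{Conclusion}
We have determined, up to universal constants, the block length at which Gaussian blind demixing has the hierarchical restricted isometry property. The result holds for every antenna array and every cone of messages with $\omega^2\ge\Lambda$, and for all cones when $\lambda$ is bounded. No restricted isometry property of the array is needed, and its geometry enters only through $\lambda_S(D)$. With all users active and dense messages of length at least $\Lambda$, a fixed combination of the antennas lets HiHTP match a dimension count that binds every linear encoder. The exact order for very short messages on strongly coherent arrays remains open, as do the optimal constants.

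\begin{thebibliography}{99}

\bibitem{barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. {\em Invent. Math.}, 134:335--361, 1998.

\bibitem{BIK1} W.~Burstein, A.~Iosevich, and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{BIK2} W.~Burstein, A.~Iosevich, and B.~Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026.

\bibitem{duncan} T.~E. Duncan. On the calculation of mutual information. {\em SIAM J. Appl. Math.}, 19:215--220, 1970.

\bibitem{edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In {\em Combinatorial Structures and their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{EM} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. {\em IEEE Trans. Inf. Th.}, 68:7423--7426, 2022.

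\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem{product} A.~Flinth, B.~Gro\ss, I.~Roth, J.~Eisert, and G.~Wunder. Hierarchical isometry properties of hierarchical measurements. arXiv:2005.10379, 2021.

\bibitem{source} A.~Flinth, I.~Roth, B.~Gro\ss, J.~Eisert, and G.~Wunder. Guaranteed blind deconvolution and demixing via hierarchically sparse reconstruction. arXiv:2111.03486, 2021.

\bibitem{journal} A.~Flinth, I.~Roth, and G.~Wunder. Bisparse blind deconvolution through hierarchical sparse recovery. arXiv:2210.11993, 2022.

\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. {\em J. Comput. Syst. Sci.}, 65:612--625, 2002.

\bibitem{FKK} M.~Fujisaki, G.~Kallianpur, and H.~Kunita. Stochastic differential equations for the non linear filtering problem. {\em Osaka J. Math.}, 9:19--40, 1972.

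\bibitem{jung} P.~Jung, F.~Krahmer, and D.~St\"oger. Blind demixing and deconvolution at near-optimal rate. {\em IEEE Trans. Inf. Th.}, 64:704--727, 2018.

\bibitem{KMR} F.~Krahmer, S.~Mendelson, and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. {\em Comm. Pure Appl. Math.}, 67:1877--1904, 2014.

\bibitem{lee} K.~Lee, Y.~Li, M.~Junge, and Y.~Bresler. Blind recovery of sparse signals from subsampled convolution. {\em IEEE Trans. Inf. Th.}, 63:802--821, 2017.

\bibitem{ling} S.~Ling and T.~Strohmer. Blind deconvolution meets blind demixing: Algorithms and performance bounds. {\em IEEE Trans. Inf. Th.}, 63:4497--4520, 2017.

\bibitem{marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. {\em Ann. Probab.}, 24:857--866, 1996.

\bibitem{montgomery} H.~L. Montgomery. The analytic principle of the large sieve. {\em Bull. Amer. Math. Soc.}, 84:547--567, 1978.

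\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{hiHTP} I.~Roth, M.~Kliesch, A.~Flinth, G.~Wunder, and J.~Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. {\em IEEE Trans. Sig. Proc.}, 68:4002--4016, 2020.

\bibitem{russo} D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. {\em IEEE Trans. Inf. Th.}, 66:302--323, 2020.

\bibitem{tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. {\em Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{tal98} M.~Talagrand. Selecting a proportion of characters. {\em Israel J. Math.}, 108:173--191, 1998.

\bibitem{vershynin} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. {\em J. Mach. Learn. Res.}, 2:527--550, 2002.

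\end{thebibliography}
\end{document}
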